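# Truthful Multiple-Choice Questions and Power Diagrams: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lambert and Shoham showed that a multiple-choice question, with finitely many answers and outcomes, admits a strictly proper payoff exactly when its answers divide the probability simplex into a power diagram whose sites are themselves distributions. We prove this from one identity and one normalization: small nonnegative payoff vectors become distributions when a constant is added to each. The proof is about as long as the known argument for the weaker statement in which sites may lie outside the simplex. We also give a complete elementary proof of their second characterization, which describes the proper and strictly proper payoffs of such a question through a finite base. Neither proof uses an external theorem.

**Keywords:** Elicitation, multiple-choice questions, scoring rules, power diagrams

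## 1. INTRODUCTION

Suppose a retailer asks an analyst which of three products will sell best next month. Once sales are known, she pays him an amount that depends on his answer and on what happened. She would like the answers that maximize his expected payment to be precisely those he believes correct. For which questions can she arrange this?

Lambert and Shoham [7] settled the problem for finite outcome spaces. By their main theorem, such payments exist if and only if the sets of beliefs attached to the answers are the cells of a power diagram, with sites in the probability simplex. Their proof draws on Aurenhammer's correspondence between power diagrams and polyhedra [1]. Each direction has its own computation, involving a reference distribution and auxiliary affine functions. The sites are obtained as small perturbations of an interior point.

The theorem has since been revisited. Lambert [6] presents it through cross-sections of Voronoi diagrams, and Frongillo and Witkowski [5] carry it over to peer prediction. The simplest argument we know is that of Frongillo and Kash [4, Theorem 6.2], summarized also by Borgwardt and Frongillo [2]. It discards the quadratic term common to all powers and reads the sites off the linear parts of the scores. This works on general type spaces, but the sites may fall anywhere in the ambient space. A further argument is needed to recover the statement of [7].

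We avoid that argument by making the payoff vectors into distributions before any geometry appears. After a change of scale and origin, every payoff vector is a distribution less a fee. The distribution is the site, the fee determines the weight, and one identity gives both directions.

The ingredients have precedents. The identity is the classical one behind [1, 4]. A lottery less a price is the standard form of a randomized mechanism, and Fiat et al. [3] and Frongillo and Kash [4] convert scoring rules into such mechanisms. Our contribution is to use this form to shorten the proof of the full statement.

We also prove the second characterization of [7], which describes all truthful payoffs. That paper sketches the proper case and omits the complete proof of the strictly proper case. The representation appears again in [6]. We obtain both cases from one short induction, adapted from Rockafellar's support-reduction argument [9] (see also Müller and Regensburger [8]).

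Sections 2 and 3 give the model and notation. Section 4 proves the two theorems, numbered as in [7], and Section 5 works through an example.

## 2. MODEL

Let $\Omega$ be a finite set of $n\ge1$ outcomes, and let $\Delta(\Omega)$ be the set of distributions on $\Omega$. Let $\mathcal A$ be a finite set of answers.

*Definition 1.* A *multiple-choice question* $\Upsilon$ assigns to each answer $a$ the set $\Upsilon(a)\subseteq\Delta(\Omega)$ of distributions under which $a$ is correct. These sets cover $\Delta(\Omega)$, and $\Upsilon(a)\not\subseteq\Upsilon(b)$ whenever $a\ne b$.

*Definition 2.* A *payoff* is a function $\Pi:\mathcal A\times\Omega\to\mathbb R$. The *best-response region* of an answer $a$ is

$$B_\Pi(a)=\Big\{P\in\Delta(\Omega)\ :\ \mathbb E_{\omega\sim P}[\Pi(a,\omega)]\ge\mathbb E_{\omega\sim P}[\Pi(b,\omega)]\ \text{ for all }b\in\mathcal A\Big\}.$$

*Definition 3.* The payoff $\Pi$ is *proper* if $\Upsilon(a)\subseteq B_\Pi(a)$ for all $a$, and *strictly proper* if $\Upsilon(a)=B_\Pi(a)$ for all $a$. A question with a strictly proper payoff is *directly implementable*.

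The displays in Definition 3 of [7] print the maximization over distributions. The text and proofs there maximize over answers, as we do.

## 3. NOTATION

We view distributions as vectors of $\mathbb R^\Omega$, with the usual inner product and norm. We write $\Pi(a)$ for the vector $\Pi(a,\cdot)$, so the expected payoff of $a$ under $P$ is $\langle\Pi(a),P\rangle$. In particular, best-response regions are convex.

Given *sites* $x_a\in\Delta(\Omega)$ and *weights* $w_a\in\mathbb R$, for $a\in\mathcal A$, the *power cell* of $a$ is

$$R(a)=\big\{P\in\Delta(\Omega)\ :\ \|P-x_a\|^2-w_a\le\|P-x_b\|^2-w_b\ \text{ for all }b\in\mathcal A\big\}.$$

These cells form a *power diagram of* $\Delta(\Omega)$.

## 4. CHARACTERIZATION RESULTS

### 4.1 Directly implementable questions

Consider the following scheme. An expert who answers $a$ pays a fee $t_a$. A guess is then drawn from a distribution $x_a$, independently of the outcome, and he wins one unit if the guess is right. Averaged over the guess, his payoff is $x_a(\omega)-t_a$. The proof shows that these schemes produce exactly the power diagrams, and that every payoff is such a scheme up to scale and origin.

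**THEOREM 4.1** (Lambert and Shoham). *Let $\Omega$ and $\mathcal A$ be finite. A multiple-choice question $\Upsilon$ is directly implementable if and only if there are sites $x_a\in\Delta(\Omega)$ and weights $w_a\in\mathbb R$ such that $\Upsilon(a)=R(a)$ for all $a\in\mathcal A$.*

PROOF. If $w_a=\|x_a\|^2-2t_a$, then expanding the square gives, for every $P\in\Delta(\Omega)$,

$$\|P-x_a\|^2-w_a=\|P\|^2-2\,\mathbb E_{\omega\sim P}[x_a(\omega)-t_a].\tag{1}$$

As $\|P\|^2$ does not depend on $a$, the power cells of the pairs $(x_a,w_a)$ are the best-response regions of the payoff $x_a(\omega)-t_a$.

<u>IF PART.</u> Take $t_a=(\|x_a\|^2-w_a)/2$. By (1), the payoff $x_a(\omega)-t_a$ is strictly proper.

<u>ONLY IF PART.</u> Let $\Pi$ be strictly proper. So is $\alpha\Pi+\beta$ for any $\alpha>0$ and $\beta\in\mathbb R$, so we may assume $0\le\Pi\le1/n$. The entries of $\Pi(a)$ then sum to at most one. Add the same amount $t_a\ge0$ to each of them so that they sum to one. The result is a distribution $x_a$ with $\Pi(a,\omega)=x_a(\omega)-t_a$. By (1), the weights $w_a=\|x_a\|^2-2t_a$ give $R(a)=B_\Pi(a)=\Upsilon(a)$. $\square$

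The theorem does not depend on the following conventions for power diagrams.

- *Distinct sites.* The sites are automatically distinct. If $x_a=x_b$ and, say, $w_a\le w_b$, then $\Upsilon(a)\subseteq\Upsilon(b)$, so $a=b$.
- *One site per answer.* If several sites have the same cell, we may keep just one. The remaining cells still cover the simplex, so the least power at each point is unchanged, and so are the cells.
- *Sites outside the simplex.* Identity (1) holds for all $x_a\in\mathbb R^\Omega$. The same proof therefore gives the version with unrestricted sites, and shows that both versions describe the same questions.

### 4.2 Payoff functions

We now describe all the truthful payoffs of a directly implementable question. The idea is to sort the proper payoffs by which incentive constraints they satisfy strictly, and to keep one payoff of each kind. We first state this for an arbitrary cone.

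Let $(f_j)_{j\in J}$ be a finite family of linear forms on a real vector space, and put

$$C=\{v: f_j(v)\ge0\text{ for all }j\},\qquad K=\{v:f_j(v)=0\text{ for all }j\}.$$

The *support* of $v\in C$ is $s(v)=\{j:f_j(v)>0\}$. Choose one vector of $C$ for each support that occurs. These *representatives* form a finite nonempty set $G$.

**LEMMA 4.1.** *Every $v\in C$ can be written as*

$$v=k+\sum_{g\in G:\ s(g)\subseteq s(v)}\lambda_g\,g,\qquad\text{with }k\in K\text{ and every }\lambda_g>0.$$

PROOF. We use induction on $|s(v)|$. Let $h$ be the sum of the representatives $g$ with $s(g)\subseteq s(v)$. One of them has support $s(v)$, so $s(h)=s(v)$. If $s(v)$ is empty, then $v-h\in K$ and we are done. Otherwise let

$$t=\min_{j\in s(v)}\frac{f_j(v)}{f_j(h)}>0.$$

Then $v-th\in C$ and $s(v-th)\subsetneq s(v)$. Apply the induction hypothesis to $v-th$ and add $th$. $\square$

**THEOREM 4.2** (Lambert and Shoham). *Let $\Omega$ and $\mathcal A$ be finite, and let $\Upsilon$ be directly implementable. There are payoffs $\Pi_1,\dots,\Pi_\ell$, with $\ell\ge1$, called a* base, *such that $\Pi$ is proper (resp. strictly proper) if and only if*

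$$\Pi(a,\omega)=\Pi_0(\omega)+\sum_{i=1}^{\ell}\lambda_i\Pi_i(a,\omega)\qquad\text{for all }a,\omega,\tag{2}$$

*for some $\Pi_0:\Omega\to\mathbb R$ and some $\lambda_1,\dots,\lambda_\ell\ge0$ (resp. $\lambda_1,\dots,\lambda_\ell>0$).*

PROOF. Fix a strictly proper payoff $\Pi^*$.

<u>STEP 1.</u> *Each $\Upsilon(a)$ is the convex hull of a finite set $T_a$.* Apply the lemma on $\mathbb R^\Omega$ to the forms $v\mapsto v(\omega)$, for $\omega\in\Omega$, and $v\mapsto\langle\Pi^*(a)-\Pi^*(b),v\rangle$, for $b\in\mathcal A$. Here $K=\{0\}$, and the nonzero vectors of $C$ are the positive multiples of the members of $\Upsilon(a)$. Rescale the nonzero representatives to get a finite subset $T_a$ of the convex set $\Upsilon(a)$. Every $P\in\Upsilon(a)$ is a nonnegative combination of $T_a$. Summing coordinates shows that the coefficients add up to one.

<u>STEP 2.</u> From now on, $C$, $K$ and $s$ refer to the following forms on the space of payoffs:

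$$f_{a,b,Q}(\Pi)=\langle\Pi(a)-\Pi(b),Q\rangle,\qquad a,b\in\mathcal A,\quad Q\in T_a.$$

By Step 1, $C$ is the set of proper payoffs.

The space $K$ consists of the payoffs that do not depend on the answer. These clearly lie in $K$. Conversely, if $\Pi\in K$, then $\Pi$ and $-\Pi$ are both proper. An answer that is correct under the point mass at $\omega$ then both maximizes and minimizes $\Pi(\cdot,\omega)$, so this function is constant.

<u>STEP 3.</u> *Let $J^*=\{(a,b,Q):Q\in T_a\setminus\Upsilon(b)\}$. A proper payoff $\Pi$ has $s(\Pi)\subseteq J^*$, with equality if and only if it is strictly proper.*

The answer $a$ is optimal at each $Q\in T_a$, so $f_{a,b,Q}(\Pi)>0$ exactly when $Q\notin B_\Pi(b)$. This gives the inclusion, and gives equality when $\Pi$ is strictly proper.

Now suppose $s(\Pi)=J^*$, and let $P\in B_\Pi(b)$. Choose $a$ with $P\in\Upsilon(a)$, and write $P$ as a convex combination $\sum_{Q\in T_a}\mu_QQ$. Both $a$ and $b$ are optimal at $P$, so

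$$\sum_{Q\in T_a}\mu_Q\,f_{a,b,Q}(\Pi)=0.$$

All terms are nonnegative. Each $Q$ with $\mu_Q>0$ thus has $(a,b,Q)\notin J^*$, which means $Q\in\Upsilon(b)$. Since $\Upsilon(b)$ is convex, $P\in\Upsilon(b)$. Hence $\Pi$ is strictly proper.

<u>STEP 4.</u> Let $\Pi_1,\dots,\Pi_\ell$ be the representatives of $C$. The lemma writes every proper $\Pi$ as in (2), with nonnegative coefficients. If $\Pi$ is strictly proper, then $s(\Pi_i)\subseteq J^*=s(\Pi)$ for all $i$, so the lemma makes every coefficient positive.

Conversely, a payoff (2) with nonnegative coefficients lies in $C$. If the coefficients are positive, its support is $\bigcup_i s(\Pi_i)$. This union is $J^*$, because some representative has support $s(\Pi^*)=J^*$. By Step 3, the payoff is strictly proper. $\square$

This base may be redundant. The next corollary allows any other finite generating family, such as the edge directions used in [7].

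**COROLLARY 4.1.** *Under the assumptions of Theorem 4.2, let $\Pi_1,\dots,\Pi_\ell$, with $\ell\ge1$, be any payoffs such that (2) with nonnegative coefficients describes exactly the proper payoffs. Then they form a base.*

PROOF. The $\Pi_i$ are proper and $\Pi^*$ has the form (2), so $\bigcup_i s(\Pi_i)=J^*$. Positive coefficients therefore give strictly proper payoffs. Conversely, if $\Pi$ is strictly proper, then $s(\Pi)=J^*$, so $\Pi-\varepsilon\sum_i\Pi_i\in C$ for small $\varepsilon>0$. Write this payoff as in (2) and add back $\varepsilon\sum_i\Pi_i$. $\square$

## 5. EXAMPLE

Let $\Omega=\{\text{rain},\text{dry}\}$, and consider the question *"Is the chance of rain (a) at least 1/3, or (b) at most 1/3?"* The payoff $\Pi^*(a)=(2,0)$, $\Pi^*(b)=(0,1)$ is strictly proper. Its two vectors have different sums, so no common change of scale and origin makes both of them distributions. This is why the fees must depend on the answer.

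Dividing by 4 gives $(\frac12,0)$ and $(0,\frac14)$, whose entries lie in $[0,\frac12]$. The proof of Theorem 4.1 then yields:

| Answer | Fee | Site | Weight |
|---|---|---|---|
| $a$ | $1/4$ | $(3/4,\,1/4)$ | $1/8$ |
| $b$ | $3/8$ | $(3/8,\,5/8)$ | $-7/32$ |

At the threshold $(\frac13,\frac23)$, both powers equal $\frac29$.

For a proper payoff $\Pi$, the difference $\Pi(a)-\Pi(b)$ is orthogonal to $(\frac13,\frac23)$ and has a nonnegative first entry. It is therefore $\lambda(2,-1)$ for some $\lambda\ge0$. Only two supports occur, represented by $0$ and $\Pi^*$. By Corollary 4.1, $\Pi^*$ alone is a base.

## 6. CONCLUSION

For finitely many answers and outcomes, the power diagram theorem follows from writing each normalized payoff vector as a distribution less a fee. Compared with [7], this removes the reference distribution, the auxiliary affine functions, the interior-point argument and one of the two distance computations. The sites themselves have the form intended there, once the constant $c_a=\langle1,S_a\rangle$ in that proof is corrected to $-\langle1,S_a\rangle/n$ so that their entries sum to one.

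The gain over Frongillo and Kash [4] concerns the full statement. Their argument for unrestricted sites already takes a few lines, and we do not claim to shorten it. Passing from it to sites in the simplex would ordinarily mean projecting the sites, contracting them and recomputing the weights. The normalization of the payoffs replaces those steps. We were not able to consult the proofs in the working paper [6], so our comparison does not cover them.

For the payoff theorem, keeping one representative of every support produces the positive coefficients along with the nonnegative ones. No facts about extreme rays, interiors or the dimension of the cells are needed.

## 7. REFERENCES

[1] F. Aurenhammer. Power Diagrams: Properties, Algorithms and Applications. *SIAM Journal on Computing*, 16(1):78–96, 1987.

[2] S. Borgwardt and R. Frongillo. Power Diagram Detection with Applications to Information Elicitation. arXiv:1711.06207, 2017.

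[3] A. Fiat, A. Karlin, E. Koutsoupias, and A. Vidali. Approaching Utopia: Strong Truthfulness and Externality-Resistant Mechanisms. In *Innovations in Theoretical Computer Science*, 2013.

[4] R. Frongillo and I. Kash. General Truthfulness Characterizations via Convex Analysis. In *Web and Internet Economics*, pages 354–370, 2014. Theorem numbering follows the full version, arXiv:1211.3043.

[5] R. Frongillo and J. Witkowski. A Geometric Perspective on Minimal Peer Prediction. *ACM Transactions on Economics and Computation*, 5(3):17:1–17:27, 2017.

[6] N. Lambert. Elicitation and Evaluation of Statistical Forecasts. Working paper, 2011.

[7] N. Lambert and Y. Shoham. Eliciting Truthful Answers to Multiple-Choice Questions. In *Proceedings of the 10th ACM Conference on Electronic Commerce*, pages 109–118, 2009.

[8] S. Müller and G. Regensburger. Elementary Vectors and Conformal Sums in Polyhedral Geometry and Their Relevance for Metabolic Pathway Analysis. arXiv:1512.00267, 2015.

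[9] R. T. Rockafellar. The Elementary Vectors of a Subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, pages 104–127. University of North Carolina Press, 1969.
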